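\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\fair}{\textsc{Fair-ICR}}
\newcommand{\fairx}{\textsc{Fair-ICR-Exact}}
\newcommand{\smti}{\textsc{SMTI}}
\newcommand{\lc}{\textsc{Label Cover}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Fair Interview Schedules in Matching Markets with Ties: The Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a two-sided market may at first know their preferences only up to ties, which they can break by interviewing candidates. Rastegari, Goldberg and Manlove studied the offline problem of reaching a super-stable matching with the fewest interviews in total, and asked what happens when the interviews must be shared fairly. We study the offline problem of minimizing the largest number of interviews attended by any one agent. If lists have length at most $\Delta$, the na\"ive algorithm, which conducts every interview unless none is needed, has approximation ratio $\Delta/2$. We show that this ratio is optimal for every fixed $\Delta\ge3$ unless P=NP: it is NP-hard to distinguish markets where two interviews per agent suffice from markets where some agent must attend $\Delta$. This holds if all ties have size at most two, and it also holds if one side has no ties. For ties of size at most two, $\Delta$ may grow as fast as $(\log n)^{1-\varepsilon}$, where $n$ is the number of agents on each side. The lower bound is tight up to the power of the logarithm: for arbitrary lists with ties we give a randomized $O(\log^3 n)$-approximation in time $n^{O(\log n)}$, and a randomized $O(n^\varepsilon)$-approximation in polynomial time for each fixed $\varepsilon>0$. If the target matching is specified, the problem is solvable in polynomial time.
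\end{abstract}

\section{Introduction}
\label{sec:intro}
The stable marriage problem of Gale and Shapley~\cite{GS62} takes the agents' rankings as its input. In markets such as the one between residents and hospitals, these rankings must first be discovered. A hospital may be able to sort its applicants into tiers from their files, but it has to meet them to order a tier. In the model of Rastegari et al.~\cite{RCIL13}, each \emph{interview} brings together one agent from either side, and every agent learns his or her true ranking of the candidates met. Interviewing can stop once some matching is \emph{super-stable}, that is, stable however the remaining ties are broken.

Rastegari, Goldberg and Manlove~\cite{RGM16} proposed to measure interview strategies against an offline optimum that knows the true preferences. They proved that minimizing the total number of interviews is NP-hard, even when the matching to be reached is specified. For a specified matching they also found tractable cases, among them ties of size at most two, and strict preferences on one side. They closed by observing that a small total can hide a very uneven workload, and called for a study of fair schedules.

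For an example, suppose that a resident ranks five hospitals strictly and is assigned to the last. Suppose also that none of the first four can initially compare him with the resident it receives. He must then attend four interviews, each with a hospital that will turn him down. Had these hospitals been in doubt about four different residents, the total would be the same, but nobody would attend more than two interviews. We call the largest number of interviews attended by one agent the \emph{load} of a schedule. The optimal load is the smallest uniform cap on interviews under which the market can reach a super-stable matching.

A single interview teaches an agent nothing, so the optimal load is either zero or at least two. If lists have length at most $\Delta$, conducting all interviews gives load at most $\Delta$. Our main result is that it is NP-hard to distinguish load at most two from load $\Delta$, for every fixed $\Delta\ge3$. Thus, unless P=NP, no efficient algorithm has a better worst-case ratio than the na\"ive one, even when it is told the true preferences. This holds under either of the two restrictions just mentioned (Theorems~\ref{thm:ties} and~\ref{thm:strict}). For ties of size at most two it holds for $\Delta$ up to $(\log n)^{1-\varepsilon}$.

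We then show that the lower bound cannot be pushed much further. For arbitrary lists with ties, a randomized quasi-polynomial-time algorithm achieves ratio $O(\log^3 n)$ (Theorem~\ref{thm:approx}). Unless NP itself has such algorithms, the best ratio that they can achieve lies between $\Omega(\log n/\log\log n)$ and $O(\log^3 n)$.

The difficulty has a different source from that in~\cite{RGM16}. Once the matching is fixed, the load, unlike the total, can be minimized in polynomial time (Theorem~\ref{thm:exact}). In particular, the hard instances of~\cite{RGM16}, which have a unique stable matching, are easy for our objective. What is hard here is to choose a stable matching that spares both sides of the market at once.

\paragraph{Related work}
Bampis et al.~\cite{BDEMST24} study the total number of queries, including interviews, when only one side is uncertain. For the task of certifying the matching that is optimal for the uncertain side, they prove that the offline problem is NP-hard and give an $O(\log n\log\log n)$-approximation. Ashlagi et al.~\cite{ACRS25} and Babaioff et al.~\cite{BGR26} bound the number of interviews under distributional assumptions, aiming at interim stability. Glitzner and Manlove~\cite{GM26} minimize the largest number of blocking pairs at any agent, for roommates and for maximum-cardinality marriage, and rule out ratios below $2$. We know of no earlier result on the load in the model of~\cite{RGM16}.

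Our problem is related to \textsc{Min Max $s$--$t$ Cut}, where the largest number of cut edges at a vertex is minimized. Charikar, Gupta and Schwartz~\cite{CGS17} gave an $O(\sqrt n)$-approximation for that problem, and Kalhan, Makarychev and Zhou~\cite{KMZ19} ruled out ratios below $2$. For min-max cuts with $s$ arbitrary cost scenarios, Kasperski and Zieli\'nski~\cite{KZ09} proved $\log^{1-\varepsilon}s$ hardness under a quasi-polynomial-time assumption.

Several ideas in our proofs have precedents. The reduction starts from \lc\ and decodes a monotone Boolean function to a small set of coordinates that fixes its value, as is done for promise constraint satisfaction~\cite{AGH17,BG21}. That low sensitivity gives such sets for monotone functions goes back to Nisan~\cite{Nisan91}. The algorithm conditions a Sherali--Adams solution~\cite{SA90} recursively, in the spirit of~\cite{Rothvoss11}, and uses the random shifts of~\cite{LS93,MPX13}.

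\section{Preliminary definitions and results}
\label{sec:defs}
\subsection{\smti\ and stability}
An instance $I$ of the \emph{Stable Marriage problem with Ties and Incomplete lists} (\smti) has $n$ men and $n$ women. Each agent has a list of acceptable candidates from the other side, and acceptability is mutual. The list is a sequence of \emph{ties}, possibly of size one. Each agent $a$ also has a \emph{true} strict order $\succ_a$ of this list, in which earlier ties precede later ones. We write lists in their true order, best first, with ties of size greater than one in parentheses.

A \emph{matching} $\mu$ is a set of disjoint acceptable pairs, and $\mu(a)$ is the partner of $a$. The words \emph{prefers}, \emph{blocks} and \emph{stable} always refer to the true orders. An acceptable pair outside $\mu$ blocks $\mu$ if each member is unmatched or prefers the other to his or her partner, and $\mu$ is stable if no pair blocks it. We use three classical facts; see~\cite{GI89}.
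\begin{enumerate}
\item[(F1)] All stable matchings match the same set of agents.
\item[(F2)] If, in some stable matching, $m$ and $w$ both prefer their partners to each other, then $(m,w)$ belongs to no stable matching.
\item[(F3)] One can construct in polynomial time a poset of at most $n^2$ \emph{rotations} whose down-closed sets correspond bijectively, and efficiently, to the stable matchings. The rotations that involve an agent form a chain, and the agent's partner is determined by how many of them lie in the down-closed set. Each further rotation in the chain gives a man a worse partner and a woman a better one.
\end{enumerate}
We write $[r]=\{1,\dots,r\}$. Logarithms are to base two unless indicated.

\subsection{Interviews and potential blocking pairs}
A \emph{schedule} $T$ is a set of acceptable pairs, called interviews. After $T$, agent $a$ \emph{knows} that $c$ is better than $c'$ if $c$ lies in an earlier tie than $c'$, or if $c\succ_a c'$ and $a$ has interviewed both. The schedule \emph{certifies} $\mu$ if every acceptable pair outside $\mu$ has a member who is matched and knows that his or her partner is better than the other member. This says that $\mu$ is super-stable in the refined instance.

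Following~\cite{RGM16}, an acceptable pair outside $\mu$ is a \emph{potential blocking pair} (PBP) of $\mu$ if neither member has a partner in an earlier tie than the other member. Let $T_\mu$ consist of the PBPs of $\mu$ together with the pairs of $\mu$. The next lemma, essentially from~\cite{RGM16}, is immediate from the definitions.

\begin{lemma}\label{lem:pbp}
A schedule $T$ certifies $\mu$ if and only if every PBP of $\mu$ belongs to $T$ and has a member who prefers his or her partner to the other member and has interviewed that partner. In particular, only stable matchings can be certified, and every stable matching $\mu$ is certified by $T_\mu$.
\end{lemma}

\subsection{Definition of load minimizing problems}
The \emph{load} of an agent under $T$ is the number of pairs of $T$ that contain the agent. The load of $T$ is the largest load of any agent. The following problems are the min-max counterparts of the Interview Compatible Refinement problems of~\cite{RGM16}.

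\begin{definition}
An instance of \fair\ is an \smti\ instance together with the true orders. The problem is to find a schedule of minimum load that certifies some matching. We denote this load by $\OPT$. In \fairx\ a stable matching $\mu$ is also given, and the schedule must certify $\mu$.
\end{definition}

\begin{proposition}\label{prop:naive}
If all lists have length at most $\Delta$, where $\Delta\ge2$, then \fair\ can be approximated within $\Delta/2$ in polynomial time.
\end{proposition}
\begin{proof}
Test in polynomial time whether $I$ has a super-stable matching~\cite{IMS00}, and if so return the empty schedule. Otherwise $\OPT\ge2$, since a schedule of load one reveals nothing. Return the set of all acceptable pairs.
\end{proof}

Section~\ref{sec:hard} shows that Proposition~\ref{prop:naive} is best possible for each fixed $\Delta\ge3$. Section~\ref{sec:alg} treats tractable variants and gives the approximation algorithm. Section~\ref{sec:conc} lists open questions.

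\section{NP-hardness results}
\label{sec:hard}
An instance of \lc\ consists of a bipartite multigraph $(U,V,E)$, an alphabet $[r]$, and a partial function $\pi_e:[r]\to[r]$ for each edge $e$. A labelling $\phi:U\cup V\to[r]$ \emph{satisfies} $e=(u,v)$ if $\pi_e(\phi(u))=\phi(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by one labelling. Adding unused labels does not change the value.

\begin{theorem}[\cite{MR10,DS14}]\label{thm:lc}
For each $\alpha>0$ there is a polynomial-time reduction that maps 3SAT formulas of sufficiently large size $N$ to \lc\ instances with $r\le2^{(\log N)^\alpha}$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $(\log N)^{-2}$.
\end{theorem}

To obtain this form, take the reduction of~\cite{MR10} with soundness $\rho=(\log N)^{-\beta}$ for a small constant $\beta>0$. Its alphabet has size $\exp(\mathrm{poly}(1/\rho))$. Then apply a constant number $k$ of parallel repetitions, which reduce the soundness to $(4\rho)^{k/4}$ by~\cite[Corollary~1.3]{DS14}.

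\subsection{The construction}
Given $\Delta\ge3$, put $K=\Delta-2$ and $d=\Delta-1$, and assume that $r>K$. A set $A\subseteq[r]$ with $|A|>K$ has $d$ \emph{children} $A_1,\dots,A_d$, where $A_i$ is $A$ without its $i$-th smallest element. Sets of size $K$ are \emph{terminal}. Let $\mathcal F$ consist of $[r]$ and all its descendants. By induction, a set reached after $j$ deletions is the union of a $K$-subset of $[K+j]$ and $\{K+j+1,\dots,r\}$. Hence
\[
|\mathcal F|\le r^{K+1}.
\]

For each vertex $u$ and each $A\in\mathcal F$ we build a switch, which is meant to be on when the label of $u$ lies in $A$. For a genuine label, a switch that is on has at most one child that is off. A second gadget forces $\Delta$ interviews on one agent if all $d$ children are off. So any schedule of smaller load lets us descend from $[r]$ to a list of $K$ labels.

We describe the gadgets for one vertex $u$. If $u\in U$, the agents named $a,f,z$ are men and those named $b,g,z'$ are women. If $u\in V$, the sexes are exchanged. An acceptable pair that joins two different gadgets is called a \emph{link}.

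\paragraph{Switches.}
For each $A\in\mathcal F$, the switch $(u,A)$ is a cycle of acceptable pairs, of even length at least four, that alternates between $a$-agents and $b$-agents. Its two perfect matchings are called \emph{off} and \emph{on}. Write $c^-$ and $c^+$ for the partners of agent $c$ in these two matchings. The lists are
\[
a:\ a^-\ \ a^+ \qquad\qquad b:\ b^+\ \ b^- .
\]
Whenever a link to a switch is needed, we use a fresh agent of the switch and insert one candidate into its list. The cycle is taken just long enough for this.

\paragraph{Anchors.}
The switch $(u,[r])$ is called a \emph{root}. We take a fresh agent $b$ of the root and add an anchor with two agents $z,z'$:
\[
z:\ b\ \ z' \qquad\qquad z':\ z \qquad\qquad b:\ b^+\ \ z\ \ b^- .
\]

\paragraph{Forks.}
For each non-terminal $A\in\mathcal F$, take a fresh agent $a$ of $(u,A)$ and a fresh agent $b_i$ of $(u,A_i)$ for each $i\in[d]$. The fork $(u,A)$ has six new agents $f_1,f_2,f_3,g_1,g_2,g_3$. The lists are
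\[
\begin{array}{rl@{\qquad\qquad}rl}
f_1: & g_1\ \ b_2\ \cdots\ b_d\ \ g_2 & g_1: & f_3\ \ (f_2\ \ f_1)\\
f_2: & g_2\ \ g_1\ \ g_3 & g_2: & (f_1\ \ a)\ \ f_2\\
f_3: & g_3\ \ b_1\ \ g_1 & g_3: & f_2\ \ f_3\\[4pt]
a: & a^-\ \ g_2\ \ a^+ & b_1: & b_1^+\ \ f_3\ \ b_1^-\\
 & & b_i: & b_i^+\ \ (b_i^-\ \ f_1)\quad(2\le i\le d).
\end{array}
\]
A perfect matching of the six agents is determined by the partner of $g_1$. There are three, which we call \emph{states}:
\[
0:\ \{f_1g_1,f_2g_2,f_3g_3\},\qquad
1:\ \{f_1g_2,f_2g_1,f_3g_3\},\qquad
2:\ \{f_1g_2,f_2g_3,f_3g_1\}.
\]

\paragraph{The two instances.}
The instance $I_1$ contains these gadgets for all vertices of $U\cup V$. For each edge $e=(u,v)$ and all terminal sets $A,B$ with $\pi_e(A)\cap B=\emptyset$, it also has a \emph{conflict link}. This joins a fresh $a$-agent of $(u,A)$, who is a man, to a fresh $a$-agent of $(v,B)$, who is a woman. Each inserts the other strictly between his or her two neighbours in the switch.

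The instance $I_2$ contains the gadgets for the vertices of $U$ only, together with \emph{collectors}. There is one collector for each $v\in V$ and each sequence $(e_1,B_1),\dots,(e_d,B_d)$, repetitions allowed, of edges $e_i=(u_i,v)$ and terminal sets $B_i$ such that $\pi_{e_i}(B_i)\cap\pi_{e_j}(B_j)=\emptyset$ for all $i\ne j$. It consists of a man $m^*$ and a woman $w^*$, and uses a fresh $a$-agent $a_i$ of $(u_i,B_i)$ for each $i$:
\[
m^*:\ w^* \qquad\qquad w^*:\ (m^*\ \ a_1\ \cdots\ a_d) \qquad\qquad a_i:\ a_i^-\ \ w^*\ \ a_i^+ .
\]

In both instances the two sides have equal size. The lists of $f_1$ and $w^*$ have length $\Delta$, and all others have length at most three. In $I_1$ all ties have size at most two. In $I_2$ the men's lists are strict.

\subsection{Stable matchings of the constructed instances}
Call a matching \emph{regular} if it is perfect and contains no link. It is specified by setting each switch on or off and choosing a state for each fork.

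\begin{lemma}\label{lem:table}
In a regular matching of $I_1$ or $I_2$, the blocking pairs and the remaining PBPs are exactly those in the following table.
\begin{center}\upshape
\begin{tabular}{l|l|l}
pair & blocks when & is a non-blocking PBP when\\ \hline
$(z,b)$ & the root is off & never\\
$(a,g_2)$ & $(u,A)$ is on, state $0$ & $(u,A)$ is on, state $1$ or $2$\\
$(f_3,b_1)$ & $(u,A_1)$ is off, state $2$ & never\\
$(f_1,b_i)$, $i\ge2$ & never & $(u,A_i)$ is off, state $1$ or $2$\\
$(f_1,g_1)$ & never & state $1$\\
conflict link & both switches are on & never\\
$(a_i,w^*)$ & never & $(u_i,B_i)$ is on
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
The rows cover all links and the pair $(f_1,g_1)$, and each row is read off from the two lists concerned. We check that every other pair outside the matching has a member whose partner lies in an earlier tie. In a switch this member is the $a$-agent if the switch is off, and the $b$-agent if it is on. In a fork it is $f_1$ for $(f_1,g_2)$, $g_2$ for $(f_2,g_2)$, $f_2$ for $(f_2,g_3)$, $g_3$ for $(f_3,g_3)$, and $f_3$ for $(f_3,g_1)$. For $(f_2,g_1)$ it is $f_2$ in state $0$ and $g_1$ in state $2$.
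\end{proof}

\begin{lemma}\label{lem:regular}
Every stable matching of $I_1$ or $I_2$ is regular.
\end{lemma}
\begin{proof}
Set the roots on, all other switches off, and all forks to state $1$. This matching is stable by Lemma~\ref{lem:table}. By (F1), every stable matching is therefore perfect, and so contains every pair $(z,z')$. It thus restricts to a stable matching of the instance $J$ obtained by deleting the anchors. The table, without its first row, is valid for $J$.

By (F2), it suffices to find, for each link of $J$, a stable matching of $J$ in which both ends prefer their partners to each other. The following regular matchings do this, and they are stable by the table.
\begin{itemize}
\item For $(f_1,b_i)$ with $i\ge2$, for conflict links and for $(a_i,w^*)$: all switches off and all forks in state $0$.
\item For $(a,g_2)$: all switches off and all forks in state $1$.
\item For $(f_3,b_1)$ at a vertex of $U$: all switches of $U$ on, all switches of $V$ off, and all forks in state $1$. At a vertex of $V$, exchange $U$ and $V$.\qedhere
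\end{itemize}
\end{proof}

\begin{lemma}\label{lem:complete}
If the \lc\ instance has value $1$, then $\OPT\le2$ for both $I_1$ and $I_2$.
\end{lemma}
\begin{proof}
Let $\phi$ satisfy all edges. Define a regular matching $\mu$ by setting $(u,A)$ on if and only if $\phi(u)\in A$. Give the fork $(u,A)$ state $0$ if $\phi(u)\notin A$, state $1$ if $\phi(u)\in A\setminus A_1$, and state $2$ if $\phi(u)\in A_1$.

If $(u,A)$ is on and $e=(u,v)$, then $\phi(v)\in\pi_e(A)$. So no conflict link has both of its switches on, and every collector has at most one index $i$ for which $(u_i,B_i)$ is on. By Lemma~\ref{lem:table}, $\mu$ is stable.

We claim that each agent lies in at most one PBP. By the table, only the agents $w^*$ and $f_1$ need checking, and $w^*$ has just been dealt with. In state $0$, $f_1$ lies in no PBP. Otherwise $\phi(u)\in A$, and at most one child of $A$ omits $\phi(u)$. In state $1$ that child is $A_1$, so the only PBP of $f_1$ is $(f_1,g_1)$. In state $2$, $(f_1,g_1)$ is not a PBP, and at most one pair $(f_1,b_i)$ is. Hence $T_\mu$ has load at most two.
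\end{proof}

\begin{lemma}\label{lem:descent}
Suppose that a schedule of load less than $\Delta$ certifies a matching $\mu$ of $I_1$ or $I_2$. Then every vertex $u$ that has gadgets has a terminal set $C_u$ such that $(u,C_u)$ is on in $\mu$.
\end{lemma}
\begin{proof}
The matching is stable, hence regular, and its roots are on. It suffices to show that if $(u,A)$ is on and $A$ is not terminal, then some $(u,A_i)$ is on. Suppose that all of them are off. The fork is not in state $0$, since $(a,g_2)$ would block. It is not in state $2$, since $(f_3,b_1)$ would block. So it is in state $1$.

Then $f_1$ forms a PBP with each of $g_1,b_2,\dots,b_d$, and must interview these $d$ candidates by Lemma~\ref{lem:pbp}. Moreover $(a,g_2)$ is a PBP and $a$ prefers $g_2$ to $a^+$. So $g_2$ must interview its partner, which is $f_1$. The load of $f_1$ is thus $d+1=\Delta$, a contradiction.
\end{proof}

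\subsection{The lower bounds}
\begin{theorem}\label{thm:ties}
Fix $0<\varepsilon<1$. Let $\Delta(n)$ be a polynomial-time computable integer function, possibly constant, with $3\le\Delta(n)\le(\log n)^{1-\varepsilon}$ for all large $n$. It is NP-hard to distinguish $\OPT\le2$ from $\OPT=\Delta(n)$ for instances of \fair\ whose lists have length at most $\Delta(n)$ and whose ties have size at most two.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lc} with $\alpha=\varepsilon/2$. The graph has at most $N^c$ vertices and edges, for an integer constant $c$. Put $n=N^{c+1}$ and build $I_1$ with $\Delta=\Delta(n)$, first adding unused labels if $r\le K$. Since $K\log r=O((\log N)^{1-\varepsilon/2})$, the instance has $N^c r^{O(K)}=N^{c+o(1)}$ agents. For large $N$ we can pad it to exactly $n$ agents on each side, using couples who accept only each other. This does not affect $\OPT$.

If the formula is satisfiable then $\OPT\le2$ by Lemma~\ref{lem:complete}. In all cases $\OPT\le\Delta$. Suppose that $\OPT<\Delta$, and take the sets $C_u$ of Lemma~\ref{lem:descent}. No conflict link blocks the certified matching, so $\pi_e(C_u)\cap C_v\ne\emptyset$ for every edge $e=(u,v)$. Label each vertex independently by a uniformly random element of its set. Each edge is then satisfied with probability at least $K^{-2}$. For large $N$ this exceeds $(\log N)^{-2}$, so the formula is satisfiable.
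\end{proof}

\begin{theorem}\label{thm:strict}
For every fixed $\Delta\ge3$, it is NP-hard to distinguish $\OPT\le2$ from $\OPT=\Delta$ for instances of \fair\ whose lists have length at most $\Delta$ and in which the men's lists are strict.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:lc} with $\alpha=1/2$ and build $I_2$. There are at most $(|E|r^K)^d$ collectors, so this takes polynomial time. In view of Lemma~\ref{lem:complete}, it remains to show that the formula is satisfiable if $\OPT<\Delta$.

Take the sets $C_u$ of Lemma~\ref{lem:descent}. No collector has all of its switches on. Otherwise $w^*$ would form a PBP with $d$ men who prefer her to their partners, and she would have to interview all of them as well as $m^*$.

Fix a non-isolated $v\in V$. Choose edges $e_i=(u_i,v)$ one after another, repetitions allowed, for as long as $\pi_{e_i}(C_{u_i})$ can be chosen disjoint from all earlier such sets. A sequence of $d$ choices would define a collector with all switches on, so the process stops after at most $K$ choices. The union $C_v$ of the chosen sets has size at most $K^2$, and it meets $\pi_e(C_u)$ for every edge $e=(u,v)$. Random labels from these sets satisfy each edge with probability at least $K^{-3}$, which exceeds $(\log N)^{-2}$ for large $N$.
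\end{proof}

An algorithm with ratio below $\Delta/2$ returns a load below $\Delta$ whenever $\OPT\le2$. So in both settings the ratio of Proposition~\ref{prop:naive} is optimal, unless P=NP. Complete lists do not make the problem easier.

\begin{corollary}\label{cor:complete}
Consider \fair\ with complete lists and ties of size at most two.
\begin{enumerate}
\item[(i)] For every $0<\varepsilon<1$, it is NP-hard to approximate within $(\log n)^{1-\varepsilon}$.
\item[(ii)] For some $c>0$, no randomized quasi-polynomial-time algorithm approximates it within $c\log n/\log\log n$, unless every problem in NP has such an algorithm.
\end{enumerate}
\end{corollary}
\begin{proof}
In the padded instance $I_1$, append all missing candidates to each list as ties of size one. The old stable matchings are perfect, so they remain stable, and by (F2) no new pair lies in a stable matching. The stable matchings and their PBPs are therefore unchanged, and by Lemma~\ref{lem:pbp} so is $\OPT$. Part (i) follows from Theorem~\ref{thm:ties}, applied with a smaller $\varepsilon$.

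For (ii), use the PCP theorem with $O(\log\log N)$ parallel repetitions~\cite{Raz98} in place of Theorem~\ref{thm:lc}. This gives the same gap in value, with $r=(\log N)^{O(1)}$, in time $N^{O(\log\log N)}$. Take $K=\lfloor\frac12\log N\rfloor$. The proof of Theorem~\ref{thm:ties} then applies with $n=N^{\Theta(\log\log N)}$, and $\Delta=\Theta(\log n/\log\log n)$.
\end{proof}

\section{Tractable variants and approximation}
\label{sec:alg}
\subsection{Reduction to a cut problem}
A \emph{star system} consists of a set $X$ of variables, including two special ones $\top$ and $\bot$, a set of implications $x\to y$, and a family of stars. A \emph{star} is a multiset of arcs $(x,y)\in X\times X$ that have a common endpoint, its \emph{centre}. A set $S\subseteq X$ is \emph{closed} if $\top\in S$, $\bot\notin S$, and $y\in S$ whenever $x\in S$ and $x\to y$. It \emph{cuts} $(x,y)$ if $x\in S$ and $y\notin S$. Its \emph{width} is the largest number of arcs that it cuts in one star.

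Given an instance of \fair, let $X$ consist of $\top$, $\bot$ and the rotations, and let each rotation imply its predecessors. By (F3), closed sets correspond to stable matchings. Say that an agent is \emph{above} $t$ if he or she has a partner in one of the first $t-1$ ties. By (F3) again, for each man $m$ and index $t$ there is a variable $x_{m,t}\in X$ that lies in the closed set exactly when $m$ is not above $t$. For each woman $w$ there is a variable $y_{w,t}\in X$ that lies in it exactly when $w$ is above $t$.

Let $t_a(c)$ be the index of the tie of $a$ that contains $c$. For each tie $t$ of each agent we create one star:
\begin{itemize}
\item for a man $m$, the arcs $(x_{m,t},\,y_{w,t_w(m)})$ for all $w$ with $t_m(w)\le t$;
\item for a woman $w$, the arcs $(x_{m,t_m(w)},\,y_{w,t})$ for all $m$ with $t_w(m)\le t$.
\end{itemize}

\begin{lemma}\label{lem:stars}
Let the closed set $S$ correspond to $\mu$. The load of an agent under $T_\mu$ equals the largest number of arcs that $S$ cuts in one of that agent's stars. Some closed set has width at most $\OPT+1$.
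\end{lemma}
\begin{proof}
An acceptable pair $(m,w)$ lies in $T_\mu$ exactly when $m$ is not above $t_m(w)$ and $w$ is not above $t_w(m)$. An agent who is not above $t$ is not above any smaller index, so every cut arc comes from a pair of $T_\mu$. Conversely, let $t$ be the tie that contains the agent's partner, or the last tie if there is no partner. Every pair of $T_\mu$ that contains the agent gives a cut arc in star $t$. Finally, if an optimal schedule certifies $\mu$, then it contains all PBPs of $\mu$, so $T_\mu$ has load at most $\OPT+1$.
\end{proof}

\subsection{Polynomial-time results}
\begin{theorem}\label{thm:exact}
\fairx\ is solvable in polynomial time.
\end{theorem}
\begin{proof}
For $0\le k\le n$, let $T_k$ consist of the PBPs of $\mu$ and of those pairs of $\mu$ whose members each lie in fewer than $k$ PBPs. Suppose that some $T$ of load at most $k$ certifies $\mu$. Then $T$ contains all PBPs. It follows that $T_k$ has load at most $k$ and that $T\cap T_\mu\subseteq T_k$. By Lemma~\ref{lem:pbp}, $T_k$ certifies $\mu$. So the best of the schedules $T_k$ that certify $\mu$ is optimal.
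\end{proof}

The next result shows that one side alone is easy to protect. It also shows that the restrictions in Theorems~\ref{thm:ties} and~\ref{thm:strict} cannot be imposed together for $\Delta\ge4$, unless P=NP.

\begin{theorem}\label{thm:oneside}
One can find in polynomial time a certifying schedule in which every man has load at most $\OPT+1$. If the men's lists are strict and all ties have size at most $t$, the schedule has load at most $\max\{\OPT+1,t\}$.
\end{theorem}
\begin{proof}
Call a closed set \emph{$k$-good} if it cuts at most $k$ arcs in each man's star. Start with $S=X\setminus\{\bot\}$. While $S$ cuts more than $k$ arcs in some star of a man, delete the common tail $x$ of its arcs and all variables that imply $x$; if $x=\top$, report failure. A closed subset of $S$ that contains $x$ cuts these arcs too, so $S$ always contains every $k$-good set. The procedure therefore finds a $k$-good set if there is one. Take the least such $k$ and return $T_\mu$ for the corresponding $\mu$. The first claim follows from Lemma~\ref{lem:stars}.

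If the men's lists are strict, then in each PBP $(m,w)$ the man is unmatched or prefers $w$ to his partner. By stability $w$ prefers $\mu(w)$ to $m$, so $m$ and $\mu(w)$ are tied. Thus all of $w$'s interviews lie in one tie.
\end{proof}

\subsection{A polylogarithmic approximation}
\begin{theorem}\label{thm:round}
Suppose that a star system with $q$ variables has a closed set of width at most $k$. Let $\lambda\le1/32$ be a power of $1/2$, and let $D=\lceil\log(8q)/\log(1/(9\lambda))\rceil$. There is a randomized algorithm, running in time polynomial in the input size, $q^D$ and $1/\lambda$, that returns a closed set. With probability at least $1/2$ this set has width $O(k\lambda^{-2}\log^3q)$.
\end{theorem}

Rounding a linear program at a single threshold may cut a whole star whose centre lies near the threshold. We instead leave a thin band of values undecided. For each variable above the band and each variable below it, we condition on the two being separated and round recursively. We then combine the results. Random shifts of the thresholds ensure that few recursive calls matter to any one star.

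\paragraph{The linear program.}
We identify a conjunction $\sigma$ of literals over $X$ with its set of literals. There is an unknown $P(\sigma)\ge0$ for each $\sigma$ with $|\sigma|\le2D+2$. We require $P(\emptyset)=1$. We require $P(\sigma)=0$ if $\sigma$ contains $\neg\top$, or $\bot$, or both $x$ and $\neg y$ where $x=y$ or $x\to y$. The other constraints are
\begin{align*}
P(\sigma\wedge x)+P(\sigma\wedge\neg x)&=P(\sigma) &&(|\sigma|\le2D+1,\ x\in X),\\
\textstyle\sum_{(x,y)\in R}P(\sigma\wedge x\wedge\neg y)&\le kP(\sigma) &&(|\sigma|\le2D,\ R\text{ a star}).
\end{align*}
A closed set of width at most $k$ gives a $0/1$ solution. We may assume that $k$ is the least non-negative integer for which the program is feasible, and we fix a solution.

For $|\sigma|\le2D$ and $P(\sigma)>0$, put
\[
p_\sigma(x)=\frac{P(\sigma\wedge x)}{P(\sigma)},\qquad
\ell_\sigma(x,y)=\frac{P(\sigma\wedge x\wedge\neg y)}{P(\sigma)}.
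\]
Adding a literal cannot increase $P$. Hence $P(\sigma\wedge x)\le P(\sigma\wedge y)+P(\sigma\wedge x\wedge\neg y)$, that is,
\begin{equation}\label{eq:drop}
p_\sigma(x)-p_\sigma(y)\le\ell_\sigma(x,y).
\end{equation}

\paragraph{The rounding.}
Let $L=2\lceil\lambda^{-1}\ln(24q^3)\rceil$. A \emph{shift} is a random integer $\xi\ge0$ with $\Pr[\xi\ge j]=(1-\lambda)^j$ for $j\ge0$. The procedure $\textsc{Round}(\sigma,i)$, where $0\le i\le L-1$, is as follows.
\begin{enumerate}
\item Put $h(x)=Lp_\sigma(x)-i$, $Z^+=\{x:h(x)\ge1\}$ and $Z^-=\{x:h(x)\le0\}$. If the call has depth $D$, return $Z^+$.
\item Draw independent shifts $\xi_z$ for $z\in Z^+$ and $\xi_{zz'}$ for $(z,z')\in Z^+\times Z^-$. If one of them is at least $L/2$, the call \emph{overflows} and returns $Z^+$.
\item For each $(z,z')\in Z^+\times Z^-$ compute
$S_{zz'}=\textsc{Round}(\sigma\wedge z\wedge\neg z',\ L/2-\xi_z+\xi_{zz'})$.
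Return $\bigcup_{z\in Z^+}\bigcap_{z'\in Z^-}S_{zz'}$.
\end{enumerate}
The algorithm calls $\textsc{Round}(\emptyset,L/2)$ at depth $0$, and so makes $q^{O(D)}$ calls. For a child $\sigma'=\sigma\wedge z\wedge\neg z'$, inequality~\eqref{eq:drop} gives $P(\sigma')\ge P(\sigma)/L$. So all calls are well defined, and
\begin{equation}\label{eq:child}
\ell_{\sigma'}(x,y)\le L\,\ell_\sigma(x,y)\qquad\text{for all }x,y.
\end{equation}

\begin{lemma}\label{lem:valid}
Every call returns a closed set that contains its $Z^+$ and is disjoint from its $Z^-$.
\end{lemma}
\begin{proof}
We have $\top\in Z^+$ and $\bot\in Z^-$, and $Z^+$ is closed by~\eqref{eq:drop}. This deals with calls that return in Step 1 or 2. For the others we use induction. Unions and intersections of closed sets are closed. In the child $(z,z')$ we have $p_{\sigma'}(z)=1$ and $p_{\sigma'}(z')=0$, so $z\in S_{zz'}$ and $z'\notin S_{zz'}$. Hence each $z\in Z^+$ lies in the intersection indexed by $z$, and each $z'\in Z^-$ lies in none of the intersections.
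\end{proof}

For a call that reaches Step 2, define
\begin{gather*}
H_{zz'}(x)=Lp_{\sigma\wedge z\wedge\neg z'}(x)-L/2+\xi_z-\xi_{zz'},\\
H_z(x)=\min_{z'\in Z^-}H_{zz'}(x),\qquad H(x)=\max_{z\in Z^+}H_z(x).
\end{gather*}
If there is no overflow, $H_{zz'}$ is the function $h$ of the child $(z,z')$. Fix $c\in X$. The initial call is \emph{$c$-live}. The child $(z,z')$ of a $c$-live call is $c$-live if
\begin{equation}\label{eq:live}
H_{zz'}(c)<2,\qquad H_z(c)>-1,\qquad H(c)<2.
\end{equation}
An arc $(x,y)$ is \emph{long} at a call if $\ell_\sigma(x,y)>L^{-2}$. By the star constraints, each star has at most $kL^2$ long arcs at any one call.

\begin{lemma}\label{lem:pass}
Let $c\in\{x,y\}$. Suppose that a $c$-live call reaches Step 3, that its output cuts $(x,y)$, and that $(x,y)$ is not long at this call. Then the output of some $c$-live child cuts $(x,y)$.
\end{lemma}
\begin{proof}
Choose $z$ such that $x\in S_{zz'}$ for all $z'$. Then $H_z(x)>0$ by Lemma~\ref{lem:valid}. Since $y$ lies in none of the intersections, the same lemma gives $H(y)<1$. Choose $z'$ with $y\notin S_{zz'}$. Then $S_{zz'}$ cuts $(x,y)$, and $H_{zz'}(y)<1$.

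By~\eqref{eq:drop} and~\eqref{eq:child}, every child satisfies $h(x)-h(y)\le L^2\ell_\sigma(x,y)\le1$. This bound passes to minima and maxima, so it holds for $H_z$ and $H$ as well. Hence $H_z(y)>-1$, $H(x)<2$ and $H_{zz'}(x)<2$. So~\eqref{eq:live} holds both for $c=x$ and for $c=y$.
\end{proof}

\begin{lemma}\label{lem:moment}
Fix $c$ and the arguments of a call of depth less than $D$. Let $\kappa$ be the number of pairs $(z,z')$ that satisfy~\eqref{eq:live}. Then $\E[2^\kappa]\le1+9\lambda$.
\end{lemma}
\begin{proof}
We omit the argument $c$. Let $M_z$ be the number of $z'$ with $H_{zz'}<2$.

First fix $z$ and $\xi_z$. The variables $H_{zz'}$ are then independent, and each has the form $Y=\beta-\xi$ for a constant $\beta$ and a shift $\xi$. We claim that
\[
\Pr[-1<Y<2]\le\Pr[-5<Y\le-1].
\]
If the left side is positive, let $j$ be the least value of $\xi$ that contributes to it. At most three values contribute, so the left side is at most $3\Pr[\xi=j]$. Exactly four values contribute to the right side, and they lie in $\{j+1,\dots,j+6\}$. So the right side is at least $4(1-\lambda)^6\Pr[\xi=j]\ge3\Pr[\xi=j]$, as claimed.

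It follows that $\Pr[Y\ge2]+2\Pr[-1<Y<2]\le\Pr[Y>-5]$. Multiplying over $z'$ and averaging over $\xi_z$ gives
$\E[2^{M_z}\one\{H_z>-1\}]\le\Pr[H_z>-5]$.
Since $M_z=0$ when $H_z\ge2$, we obtain
\[
v_z:=\E\bigl[2^{M_z}\one\{-1<H_z<2\}\bigr]\le\Pr[H_z>-5]-\Pr[H_z\ge2].
\]

Next fix the shifts $\xi_{zz'}$ instead. Then $H_z$ is $\xi_z$ plus a constant, so $\Pr[H_z\ge2]\ge(1-\lambda)^7\Pr[H_z>-5]$. This remains true after averaging. Put $\gamma=(1-\lambda)^{-7}-1$, and note that $\gamma\le7\lambda/(1-7\lambda)\le9\lambda<1$. Then
\[
v_z\le\gamma\Pr[H_z\ge2]\le\gamma\Pr[H_z>-1].
\]

Finally let $W=\{z:H_z>-1\}$. If $H\ge2$, then $\kappa=0$ and $W\ne\emptyset$. Otherwise $\kappa=\sum_{z\in W}M_z$. Different $z$ use independent shifts, so
\[
\E[2^\kappa]=\Pr[H\ge2]+\prod_z\bigl(\Pr[H_z\le-1]+v_z\bigr)
\le\Pr[W\ne\emptyset]+\E\bigl[\gamma^{|W|}\bigr]\le1+\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
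Fix $c$, and let $Q$ be the number of $c$-live calls. A $c$-live call has at most $\kappa$ children that are $c$-live. Given its shifts, its children run independently. We bound the probabilities of three events.

First, $\E[(3/2)^Q]\le2$. This follows by induction from the leaves, for the subtree of each $c$-live call. A call of depth $D$ gives $3/2$. Any other call gives at most $\frac32\E[2^\kappa]\le\frac32\cdot\frac43=2$. By Markov's inequality, $Q>\log_{3/2}(16q)$ has probability at most $1/(8q)$.

Second, $\E[\kappa]\le\E[2^\kappa]-1\le9\lambda$. The expected number of $c$-live calls of depth $j$ is therefore at most $(9\lambda)^j$. So a $c$-live call of depth $D$ exists with probability at most $1/(8q)$, and $\E[Q]\le3/2$.

Third, a call draws at most $2q^2$ shifts, so it overflows with probability at most $2q^2(1-\lambda)^{L/2}\le1/(12q)$. Whether a call is $c$-live is decided before it draws its shifts. So some $c$-live call overflows with probability at most $\E[Q]/(12q)\le1/(8q)$.

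With probability at least $5/8$, none of these events occurs for any $c\in X$. Assume this. Then every $c$-live call reaches Step 3. Take a star with centre $c$, and an arc of it that the final output cuts. By repeated use of Lemma~\ref{lem:pass}, this arc is long at some $c$-live call. So at most $kL^2\log_{3/2}(16q)=O(k\lambda^{-2}\log^3q)$ arcs of the star are cut.
\end{proof}

\begin{theorem}\label{thm:approx}
\fair\ has a randomized $O(\log^3n)$-approximation algorithm that runs in time $n^{O(\log n)}$. For each fixed $\varepsilon>0$ it has a randomized polynomial-time $O(n^\varepsilon)$-approximation algorithm. Both always return a certifying schedule, and they achieve the stated ratio with probability at least $1/2$.
\end{theorem}
\begin{proof}
The case $\OPT=0$ is handled as in Proposition~\ref{prop:naive}. Otherwise, by Lemma~\ref{lem:stars}, we can apply Theorem~\ref{thm:round} with $q\le n^2+2$ and $k\le\OPT+1\le2\,\OPT$. We return $T_\mu$ for the resulting stable matching $\mu$; its load is the width of the closed set. Taking $\lambda=1/32$ gives $D=O(\log n)$ and the first claim. Taking $\lambda=\Theta(n^{-\varepsilon/3})$ makes $D$ bounded and gives the second.
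\end{proof}

Consequently Theorem~\ref{thm:ties} cannot be extended to $\Delta(n)=\omega(\log^3n)$, unless NP has randomized quasi-polynomial-time algorithms.

\section{Conclusion and Future Work}
\label{sec:conc}
For each fixed bound $\Delta\ge3$ on the list length, the best polynomial-time approximation ratio for the interview load is exactly $\Delta/2$, unless P=NP. For long lists our bounds leave a gap between $\log n/\log\log n$ and $\log^3n$, and we do not know whether a polylogarithmic ratio is attainable in polynomial time. The lower bounds also hold for the partially ordered preferences of~\cite{RGM16} and for many-to-one markets, since these models contain ours. The algorithms of Section~\ref{sec:alg} are proved only for one-to-one markets with ties, and it would be interesting to know whether the wider models are harder.

\end{document}
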